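# A Computational Phase Transition for Two-way Partial AUC under Gaussian Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Two-way Partial AUC (TPAUC) is the area under the ROC curve inside a window of high true positive rate and low false positive rate. Existing methods optimize surrogates of it. We determine the cost of optimizing the metric itself when the features are Gaussian in $\mathbb R^d$, the labels are arbitrary with class prior bounded away from 0 and 1, and the goal is to come within $\epsilon$ of the best linear score. Fix a two-way window, normalize TPAUC to $[0,1]$, and suppose the optimal value is at least a constant $s$. For $s>1/2$ we give an algorithm that is polynomial in $d$ and $1/\epsilon$. It outputs a linear score followed by a monotone step function, with ties broken at random. For $s\le1/2$, no polynomial-time algorithm exists unless worst-case lattice problems have polynomial-time quantum algorithms. In the statistical query model we find the order of the optimal exponent of $d$ for every $s$. It is $(\epsilon\log\frac1\epsilon)^{-1/3}$ at $s=1/2$ and $(\epsilon\log\frac1\epsilon)^{-1}$ below $1/2$, except that it is $\epsilon^{-1}$ when the window meets the ROC diagonal and $s$ is at most the chance level. Finally, if the window is replaced by a positive, monotone, Lipschitz weighting of the ranks, every value above chance can be matched in polynomial time.

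## 1 Introduction

The ROC curve of a scoring function plots its True Positive Rate (TPR) against its False Positive Rate (FPR), and AUC is the area below it. Many applications can use only operating points at which both error rates are small. TPAUC [1] therefore keeps only the window $\mathsf{TPR}\ge1-\alpha$, $\mathsf{FPR}\le\beta$.

Yang, Xu, Bao, He, Cao and Huang [2] initiated the optimization of this metric. They located the difficulty in the selection of hard examples, and replaced that selection by smooth weights. Their guarantees, and later ones, go through a surrogate risk. This leaves the underlying question open.

***When can TPAUC itself be optimized efficiently, and what does it cost when it cannot?***

We answer this for linear competitors, Gaussian features and arbitrary labels with a nondegenerate class prior. Normalize TPAUC so that a perfect score has value 1. A random score then has value $s_0=(\alpha+\beta-1)_+^2/(2\alpha\beta)$. Suppose the best linear score has value at least $s$. For fixed $\alpha,\beta\in(0,1)$ and $s$, matching it up to $\epsilon$ has the following complexity.

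| Promised value | Complexity |
|---|---|
| $s>1/2$ | $\mathrm{poly}(d,1/\epsilon)$ |
| $s=1/2$ | $d^{\Theta((\epsilon\log(1/\epsilon))^{-1/3})}$ |
| $s_0<s<1/2$, and also $s=0$ if $\alpha+\beta<1$ | $d^{\Theta(1/(\epsilon\log(1/\epsilon)))}$ |
| $s\le s_0$ and $\alpha+\beta\ge1$ | $d^{\Theta(1/\epsilon)}$ |

In the last three rows, the running times carry a factor $2^{\mathrm{poly}(1/\epsilon)}$, and the lower bounds are for statistical query algorithms in large dimension.

The number $1/2$ has a geometric source. A concave ROC curve that covers more than half of the window must bend inside it. Where the curve bends, adding noise of size $\sigma$ to a score costs order $\sigma^2$. A direction that low-degree moments cannot detect behaves almost like noise, and gains too little to pay this cost. Below $1/2$ the curve can cross the window in a straight line. Noise is then almost free, and a useful direction can be hidden.

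Our contributions are as follows.

First, we give one algorithm, with one degree parameter, that attains all four upper bounds (Thm. 1).

Second, we prove matching statistical query lower bounds (Thm. 2). Under a lattice assumption, we also exclude all polynomial-time algorithms for $s\le1/2$ (Thm. 3). The threshold $1/2$ holds for one-way partial AUC as well.

Finally, we show that soft weighting removes the hard region above chance (Thm. 4). This gives a computational reason to keep some weight on easy examples, as [2] does.

## 2 Prior Art

### 2.1 Partial AUC Optimization

Narasimhan and Agarwal [3] minimize convex upper bounds on the one-way risk. For TPAUC, [2] gives a weighting framework and generalization bounds. Zhu et al. [4] and Zhou et al. [5] prove convergence to minimizers of convex surrogates or to stationary points of nonconvex ones. Jiang et al. [6] give instance-wise reformulations and sharper generalization bounds. For the exact metric, Zhou and Skiena [7] prove that maximizing the empirical AUC of a linear score is NP-hard, and solve it in time exponential in $d$.

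Our guarantees compare the true population TPAUC with its global optimum over linear scores. Our lower bounds allow nonlinear outputs.

### 2.2 Agnostic Learning under Gaussian Features

For the classification error of halfspaces, polynomial regression [8] takes time $d^{O(1/\epsilon^2)}$, and this is optimal for statistical queries [9]. Cryptographic lower bounds appear in [10, 11], building on continuous Learning With Errors (LWE) [12].

We use several tools from this literature. Dimension reduction by an influence matrix is from [13]; see also [14]. Moments conditioned on already known directions are used in [15], and localization in [16, 17]. Hiding a direction by moment matching is from [18, 9], and obtaining periodic labels from continuous LWE follows [10]. Pooling scores to reach the ROC convex hull is classical [19]. Rank-based expressions for local versions of AUC go back to [20].

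Three ingredients are specific to this paper: a localized dimension reduction with error $\theta^2/k$ at radius $\theta$ and degree $k$, sharp estimates of what pooling gains inside a window, and hard instances that meet those estimates. To our knowledge, neither the threshold nor the exponents were known.

## 3 Preliminaries

Fix $\alpha,\beta\in(0,1]$, $p_0\in(0,1/2)$ and $s\in[0,1]$. Positive constants $c,C$ depend only on these and may change from line to line. We take $d\ge2$ and $\epsilon$ below a small constant. The standard normal density and distribution function are $\phi$ and $\Phi$, and $t_r=\Phi^{-1}(r)$. The norms $\|\cdot\|_1,\|\cdot\|_2$ of functions refer to Gaussian measure.

**Assumption 1.** The feature is $x\sim N(0,I_d)$. The label $y\in\{0,1\}$ has an arbitrary regression function $\eta(x)=\mathbb P[y=1\mid x]$, with $p=\mathbb Ey\in[p_0,1-p_0]$.

### 3.1 Two-way Partial AUC Metrics

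For a scoring function $f$, break ties by an independent uniform variable. Let $\mathrm{rank}_f(x)$ be the fraction of the population ranked below $x$. The *profile* of $f$ is
$$G_f(r)=\mathbb E\big[y\,\mathbb 1\{\mathrm{rank}_f(x)\le r\}\big],\qquad r\in[0,1].$$
It goes from $0$ to $p$ with slopes in $[0,1]$, and we call any such function a profile. A unit vector $w$ stands for the score $w\cdot x$, so $G_w(r)=\mathbb E[\eta\,\mathbb 1\{w\cdot x\le t_r\}]$. The Neyman–Pearson lemma gives $G_\eta\le G_f$ for every $f$.

Rejecting the lowest fraction $r$ gives the error rates
$$A=1-\mathsf{TPR}=\frac{G_f(r)}p,\qquad B=\mathsf{FPR}=1-\frac{r-G_f(r)}{1-p}.$$
The region under the ROC curve is the set $\mathcal R_f$ of points of $[0,1]^2$ that are coordinatewise at least one such pair $(A,B)$. We normalize TPAUC as in the experiments of [2]:
$$S(f)=\frac{\mathrm{area}\big(\mathcal R_f\cap([0,\alpha]\times[0,\beta])\big)}{\alpha\beta}.$$
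One-way partial AUC is the case $\alpha=1$. Put
$$\kappa=p(1-p)\alpha\beta,\qquad K=[r_-,r_+]=[(1-p)(1-\beta),\;1-p+p\alpha],\qquad h(r)=\min\{p\alpha,\;r-r_-\}.$$

**Lemma 1.**

(a) $S(f)=S(G_f)$, where $S(G)=\kappa^{-1}\int_0^1(h-G)_+\,dr$.

(b) For a profile $G$, the function $h-G$ is 1-Lipschitz, nonpositive at $0$ and $1$, and negative outside $K$. The set $I_G=\{h>G\}$ is an open interval.

(c) If $I\subseteq K$ is an interval and $\ell_h$ is the chord of $h$ over $I$, then $\int_I(h-\ell_h)\le\frac\kappa2-\frac\kappa4(|K|-|I|)$.

(d) $\|G_w-G_u\|_\infty\le\|w-u\|$ for unit vectors $w,u$.

The proof is in Appendix A. By (a), $S$ is Lipschitz in the pair $(p,G)$, with the supremum norm on $G$.

### 3.2 The Learning Problem

Let $\mathsf{OPT}=\max_{\|w\|=1}S(w)$.

**Definition 1.** An *$s$-learner* receives $\epsilon$ and access to a distribution satisfying Assumption 1. Whenever $\mathsf{OPT}\ge s$, it outputs with probability at least $2/3$ a scoring function $f$ with $S(f)\ge\mathsf{OPT}-\epsilon$.

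A Statistical Query (SQ) learner [21] submits functions of $(x,y)$ with values in $[-1,1]$, and receives their expectations up to an additive tolerance. By Hoeffding's inequality it can be simulated from samples, at a cost polynomial in the number of queries and the inverse tolerance. We count time in real arithmetic, allowing eigendecompositions and explicit one-dimensional integrals. The *cost* of an SQ algorithm is the larger of its time and its inverse tolerance.

## 4 The Proposed Framework

### 4.1 Pooling

Let $\bar G_u$ be the greatest convex minorant of $G_u$. It is the profile of the ROC convex hull of $u$.

**Lemma 2.** Given a list $\mathcal L$ of unit vectors, an SQ algorithm of cost $|\mathcal L|\,\mathrm{poly}(d/\epsilon)$ finds $f$ with $S(f)\ge\max_{u\in\mathcal L}S(\bar G_u)-\epsilon/4$. The output is a nondecreasing step function of $u\cdot x$ for some $u\in\mathcal L$.

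The proof is in Appendix A.

### 4.2 Localized Dimension Reduction

For a subspace $V$, let $x_V$ be the projection of $x$ onto $V$, and define
$$G_w^V(r)=\mathbb E\big[\eta(x)\,\mathbb P[w\cdot x\le t_r\mid x_V]\big].$$
This is the profile obtained when the part of $w\cdot x$ outside $V$ is replaced by independent noise. The next proposition finds a small $V$ for which this replacement changes little, simultaneously for all $w$ near a given $u$.

**Proposition 1.** Given a unit vector $u$, a radius $\theta\in(0,2]$, an integer $k\ge2$ and a function $\Lambda_0:[0,1]\to[0,C]$, an SQ algorithm of cost $(d^k/\theta)^{O(1)}$ finds a subspace $V\ni u$ with $\dim V\le Ck^5$ such that
$$\Big|\int_0^1\Lambda\,(G_w-G_w^V)\,dr\Big|\le\frac{C\theta^2}k\qquad\text{for all unit }w\text{ with }\|w-u\|\le\theta.$$
This holds in each of two cases:

(i) $\Lambda=\Lambda_0$ is the indicator of an interval.

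(ii) $\Lambda$ is any $C$-Lipschitz function with $\|\Lambda-\Lambda_0\|_\infty\le C\theta$.

The proof is in Appendix B.

### 4.3 The Gain from Removing Noise

Fix a unit vector $w$ and a subspace $V\ne\{0\}$. Let $\sigma=\mathrm{dist}(w,V)$, and let $\hat w$ be a unit vector of $V$ closest to $w$. Then $w_V=\sqrt{1-\sigma^2}\,\hat w$ and $\|w-\hat w\|\le\sqrt2\,\sigma$. The next proposition says that either pooling $\hat w$ already matches $w$, or $w$ is close to $V$.

**Proposition 2.** Let $I=I_{G_w}$ and $\mathcal E=|\int_I(G_w-G_w^V)|$. Then $S(\bar G_{\hat w})\ge S(w)-\mathcal E/\kappa$. Moreover, suppose that $S(\bar G_{\hat w})<S(w)$.

(a) If $S(w)\ge s>1/2$, then $\mathcal E\ge c\sigma^2$.

(b) If $S(w)\ge1/2$ and $\alpha,\beta<1$, then $\mathcal E\ge c\sigma^3\sqrt{\log(e/\sigma)}$.

(c) If $S(w)\ge s>s_0$, or if $\alpha+\beta<1$, then $\mathcal E\ge c|I|e^{-C/\sigma^2}$.

The proof is in Appendix C.

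### 4.4 The Algorithm

**Algorithm 1** (degree $k$). Let $\theta_j=2^{1-j}$. Let $L\ge0$ be the first index with $\theta_L^2\le c_0\epsilon k$, where $c_0$ is a small constant. Start with an empty list $\mathcal L$.

1. For each interval $I'\subseteq[0,1]$ with endpoints on a grid of mesh $\theta_L^2/k$, grow a tree with root $e_1$ at depth $0$. At a node $u$ of depth $j$:
   - Compute $V$ by Prop. 1 with input $(u,\theta_j,k,\mathbb 1_{I'})$.
   - Add to $\mathcal L$ a $c\epsilon$-net of the unit sphere of $V$.
   - If $j<L$, take as children a $(\theta_j/4)$-net of the unit vectors of $V$ within distance $2\theta_j$ of $u$.
2. Apply Lemma 2 to $\mathcal L$.

## 5 Theoretical Analysis

Assumption 1 is in force throughout. The four theorems are proved in Appendices D–G.

### 5.1 Upper Bounds

**Theorem 1.** With a suitable $k$, Algorithm 1 is an SQ $s$-learner of the following cost.

(a) If $s>1/2$: $(d/\epsilon)^{O(1)}$.

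(b) If $s=1/2$ and $\alpha,\beta<1$: $d^{O((\epsilon\log(1/\epsilon))^{-1/3})}\,2^{\mathrm{poly}(1/\epsilon)}$.

(c) If $s>s_0$ or $\alpha+\beta<1$: $d^{O(1/(\epsilon\log(1/\epsilon)))}\,2^{\mathrm{poly}(1/\epsilon)}$.

(d) In all cases: $d^{O(1/\epsilon)}\,2^{\mathrm{poly}(1/\epsilon)}$.

**Remark 1.** The degree of the polynomial in (a) depends on $\alpha,\beta,p_0$ and $s$. Even the exponent in (d) is only the square root of the optimal SQ exponent for classification [9].

### 5.2 Lower Bounds

**Theorem 2.** Let $(\alpha,\beta)\ne(1,1)$, and consider any of the following cases.

(a) $s=1/2$ and $k(\epsilon)=(\epsilon\log(1/\epsilon))^{-1/3}$.

(b) $s<1/2$ and $k(\epsilon)=(\epsilon\log(1/\epsilon))^{-1}$.

(c) $\alpha+\beta\ge1$, $s\le s_0$ and $k(\epsilon)=\epsilon^{-1}$.

For small $\epsilon$ and $d\ge d_0(\epsilon)$, every SQ $s$-learner makes more than $2^{d^{1/3}}$ queries or uses a tolerance below $d^{-ck(\epsilon)}$. Its output may be any scoring function.

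In *continuous LWE*, one receives polynomially many samples $(x',z)$ with $x'\sim N(0,I_n)$ and $z\in\mathbb R/2\pi\mathbb Z$. The task is to distinguish two cases. In the first, $z$ is uniform and independent of $x'$. In the second, $z=\sqrt{8\pi n}\,v\cdot x'+\xi$ for a hidden random unit vector $v$ and fresh noise $\xi\sim N(0,1)$. This is the problem of [12] with frequency $2\sqrt n$ and noise width $(2\pi)^{-1/2}$, after rescaling. By the main theorem of [12], a polynomial-time distinguisher yields polynomial-time quantum algorithms that approximate the worst-case lattice problems GapSVP and SIVP within polynomial factors.

**Theorem 3.** Let $(\alpha,\beta)\ne(1,1)$ and $s\le1/2$. Suppose an $s$-learner uses samples, runs in time $\mathrm{poly}(d,1/\epsilon)$, and outputs a score that can be evaluated in such time. Then continuous LWE has a polynomial-time distinguisher.

**Remark 2.** Under the hardness of continuous LWE, Thms. 1 and 3 show that a polynomial-time $s$-learner exists if and only if $s>1/2$. This holds for every window other than the full square.

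### 5.3 Soft Weighting

Let $\omega:[0,1]^2\to[0,\infty)$, and define
$$S_\omega(f)=\iint_{\mathcal R_f}\omega\,dA\,dB,\qquad s_0(\omega)=\iint_{A+B\ge1}\omega\,dA\,dB.$$
Here $s_0(\omega)$ is the value of a random score.

**Theorem 4.** Let $\omega$ be Lipschitz, nonincreasing in each variable, and positive on $[0,1)^2$. For every $s>s_0(\omega)$, the metric $S_\omega$ has an SQ $s$-learner of cost $(d/\epsilon)^{O(1)}$. The constants depend on $\omega,p_0$ and $s$.

**Remark 3.** The theorem covers $\omega(A,B)=\psi(1-A)\psi(1-B)$ for every Lipschitz, strictly increasing $\psi:[0,1]\to[0,1]$. An example is the exponential weighting $\psi(t)=1-e^{-\gamma t}$ of [2]. Here $\psi$ acts on ranks within each class, while in [2] it acts on scores. Thus Thm. 4 concerns the softened metric, not the training procedure of [2].

## 6 Conclusion

For Gaussian features and linear competitors, the complexity of TPAUC optimization is governed by the optimal value. It is polynomial above one half. At and below one half it is hard, with the SQ exponents of Section 1 for every two-way window. Soft rank weights make every value above chance tractable.

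We make no practical claim for Algorithm 1, whose polynomial has large degree. Non-Gaussian features, strictly linear outputs, and the exact exponent of one-way windows at $s=1/2$ remain open.

## Appendix A: Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** (a) Consider the affine map
$$(A,B)\mapsto(r,g)=\big(pA+(1-p)(1-B),\;pA\big),$$
whose Jacobian is $p(1-p)$. It sends the curve of error pairs to the graph of $G_f$. Since $G_f(r)$ and $r-G_f(r)$ are nondecreasing, a point of the square lies in $\mathcal R_f$ exactly when $g\ge G_f(r)$. That inequality also implies $A,B\ge0$. The conditions $A\le\alpha$ and $B\le\beta$ together read $g\le h(r)$. Integrating over $g$ gives the formula.

(b) Both $h$ and $G$ have slopes in $[0,1]$. The sign claims follow from $G(r)\ge\max\{0,r-(1-p)\}$. Also $I_G=\{G<p\alpha\}\cap\{r-G>r_-\}$, an intersection of two intervals.

(c) Let $I$ have endpoints $r_-+a_1$ and $r_+-a_2$. The region between $h$ and $\ell_h$ is a triangle of area $\frac12(p\alpha-a_1)_+((1-p)\beta-a_2)_+$. This is at most $\frac\kappa2(1-a_i)$ for $i=1,2$. Average the two bounds.

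(d) The difference at level $r$ is at most $\mathbb P[w\cdot x\le t_r<u\cdot x]$ in absolute value. This probability vanishes when the angle $\vartheta$ between $w$ and $u$ is zero. Its derivative in $\vartheta$ is $e^{-t_r^2/(1+\cos\vartheta)}/(2\pi)$. Hence it is at most $\vartheta/(2\pi)\le\|w-u\|$. ∎

**Proof of Lemma 2.** For $u\in\mathcal L$, estimate $G_u(i/N)$ for $0\le i\le N$ with tolerance $1/N$. Let $\widehat G$ be the lower convex hull of the estimates. Taking the convex minorant does not increase supremum distances, so $\|\widehat G-\bar G_u\|_\infty\le2/N$.

Let $f_u(x)$ be the index of the linear piece of $\widehat G$ containing $\Phi(u\cdot x)$. Its profile interpolates $G_u$ linearly at the vertices of $\widehat G$, so it is within $1/N$ of $\widehat G$. Thus the estimates determine $S(f_u)$ up to $C/N$, and $|S(f_u)-S(\bar G_u)|\le C/N$. Take $N=\lceil C/\epsilon\rceil$ and output the $f_u$ with the best estimate. ∎

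## Appendix B: Proof of Proposition 1

Let $\Pi$ be the orthogonal projection onto polynomials of degree at most $k$. Define $R_\tau(\xi)=(\xi-\tau)_+$ for $\tau>0$, and $R_\tau(\xi)=(\tau-\xi)_+$ for $\tau\le0$. We first need a version of Jackson's classical smoothing argument.

**Lemma 3.** There are polynomials $P_\tau$ of degree at most $k$, with $\|P_\tau\|_2\le C$ and $P_\tau=0$ for $|\tau|>k$, such that $\chi(\tau)=\|R_\tau-P_\tau\|_1$ satisfies $\sup\chi\le C/k$ and $\int_{\mathbb R}\chi\le C/k$.

*Proof.* Let $Y$ have density proportional to $(\sin(t/4)/t)^4$. It is symmetric with finite variance, and its characteristic function is supported in $[-1,1]$. Put $T=\sqrt k/4$ and $\tilde R_\tau(\xi)=\mathbb ER_\tau(\xi+Y/T)$. Since $|R_\tau(\xi)|\le|\xi|$, we have $\|\tilde R_\tau\|_2\le C$.

We have $\tilde R_\tau(\xi)-R_\tau(\xi)=q(\xi-\tau)$, where $q(t)=\mathbb E(Y/T-|t|)_+$ has integral $\mathbb EY^2/(2T^2)$. So $\|\tilde R_\tau-R_\tau\|_1=(\phi*q)(\tau)$, whose supremum and integral are at most $C/k$.

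The second derivative of $\tilde R_\tau$ is a translate of the density of $Y/T$. Fourier inversion gives $\|\tilde R_\tau^{(k+1)}\|_\infty\le T^k$. The Hermite expansion then gives
$$\|\tilde R_\tau-\Pi\tilde R_\tau\|_2\le\frac{\|\tilde R_\tau^{(k+1)}\|_2}{\sqrt{(k+1)!}}\le\frac{T^k}{\sqrt{k!}}\le2^{-k}.$$
Take $P_\tau=\Pi\tilde R_\tau$ for $|\tau|\le k$. For $|\tau|>k$, use $\chi(\tau)=\|R_\tau\|_1\le\phi(\tau)$. ∎

**Step 1: a weight.** Write $x=tu+x'$ with $x'\perp u$. Let $\rho(t)=\int_{\Phi(t)}^1\Lambda$, and define $\rho_0$ likewise from $\Lambda_0$. Then $\int\Lambda G_w=\mathbb E[\eta\,\rho(w\cdot x)]$. The right derivative $\rho'$ equals $-\Lambda(\Phi)\phi$ almost everywhere. It is bounded, and $\rho''$ is a signed measure of total variation at most $C$.

Let $J(t)$ be the closed interval with center $t$ and radius $\theta(k+|t|)$. The algorithm knows a function $\nu$ such that, for almost all $t$,
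$$|\rho''|(J(t))+|\rho'(t)-\rho_0'(t)|\le\theta\nu(t),\qquad\mathbb E\nu(t)\le Ck.\tag{1}$$
In case (i), take $\nu(t)=|\rho''|(J(t))/\theta$. Its mean is at most $Ck$ because, for every fixed $q$,
$$\mathbb P[q\in J(t)]\le\sum_{j\ge0}2\theta(k+j+1)\phi(j)\le C\theta k.$$
In case (ii), $\rho''$ has a bounded density, and $\nu(t)=C(k+|t|)$ works.

**Step 2: the subspace.** Split the $t$-axis into $N=\lceil k^2/\theta^4\rceil$ bins of equal probability. Let $\bar\eta=\mathbb E[\eta\mid\text{bin of }t,\ x']$. If $\tilde t$ is resampled from the bin of $t$, then
$$\mathbb E|t-\tilde t|\le\int2\min\{1/N,\Phi(-|q|)\}\,dq\le C/\sqrt N.$$
Hence every $C$-Lipschitz function $F$ satisfies
$$|\mathbb E[(\eta-\bar\eta)F]|\le C\theta^2/k.\tag{2}$$

From now on, $\Pi$, gradients and norms act on $x'$ with $t$ fixed. For an orthonormal Hermite polynomial $H$, the coefficient of $\bar\eta$ in a bin is $N\,\mathbb E[y\,\mathbb 1\{t\in\text{bin}\}H(x')]$. Clipping $H$ at level $m$ changes this by at most $N/m$. There are at most $d^k$ such $H$ of degree at most $k$. So, within the stated cost, we obtain polynomials $Q_t$ of degree at most $k$, depending only on the bin, with
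$$\|Q_t-\Pi\bar\eta(t,\cdot)\|_2\le\zeta:=\theta/k^2.$$

Define
$$M=\mathbb E[\nu(t)\nabla Q_t\nabla Q_t^\top],\qquad g=\mathbb E[\rho_0'(t)Q_t(x')\,x'].$$
Let $V$ be spanned by $u$, $g$, and the eigenvectors of $M$ with eigenvalue at least $k^{-3}$. Since $\|\nabla Q_t\|_2^2\le k\|Q_t\|_2^2\le4k$, we have $\operatorname{tr}M\le Ck^2$. Therefore $\dim V\le Ck^5$.

**Step 3: the missed direction.** If $w\in V$, there is nothing to prove. Otherwise write $w=w_V+\sigma v$, with $v\perp V$ a unit vector and $0<\sigma\le\theta$. Let $\mathcal A$ average out the coordinate $v\cdot x$. It is an orthogonal projection, and it commutes with $\Pi$.

The quantity to be bounded is $\mathbb E[\eta(F-\mathcal AF)]$ with $F=\rho(w\cdot x)$. By (2), it suffices to bound $\mathbb E[eF]$, where $e=\bar\eta-\mathcal A\bar\eta$. Note that $|e|\le1$ and $\mathbb E[e\mid t]=0$.

Put $D(t)=\|\Pi e(t,\cdot)\|_2$. The Gaussian Poincaré inequality gives $D(t)\le\|\partial_vQ_t\|_2+\zeta$. By Cauchy–Schwarz,
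$$\mathbb E[\nu D]\le(\mathbb E\nu)^{1/2}(v^\top Mv)^{1/2}+\zeta\,\mathbb E\nu\le C/k.\tag{3}$$

**Step 4: expansion.** Write $w\cdot x=at+b\xi$, where $\xi$ is a standard Gaussian linear form in $x'$ and $a^2+b^2=1$. Here $0<b\le\theta$ and $1-a\le\theta^2/2\le\theta$. Taylor's formula gives
$$F=\rho(at)+\rho_0'(t)\,b\xi+\big(\rho'(at)-\rho_0'(t)\big)b\xi+b\int R_{(q-at)/b}(\xi)\,d\rho''(q).$$
We bound the correlation of $e$ with each term.

The first term contributes zero.

The second contributes $\sigma\,\mathbb E[\bar\eta\,\rho_0'(t)\,v\cdot x]=\sigma(v\cdot g+O(\zeta))$. This is $O(\theta^2/k)$, since $v\perp g$.

For the third, $at\in J(t)$, so (1) bounds the bracket by $\theta\nu(t)$. Also $|\mathbb E[e\xi\mid t]|\le D(t)$. By (3), the contribution is at most $C\theta^2/k$.

In the fourth, split $R_\tau=P_\tau+(R_\tau-P_\tau)$. The polynomial $P_{(q-at)/b}$ vanishes unless $q\in J(t)$. Its conditional correlation with $e$ is at most $CD(t)$. By (1) and (3), the polynomials contribute at most $Cb\theta\,\mathbb E[\nu D]\le C\theta^2/k$.

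What remains is at most
$$b\int\mathbb E_t\,\chi\big((q-at)/b\big)\,d|\rho''|(q).$$
The inner expectation is at most $Cb/k$. For $b\ge1/2$, this follows from the bound on $\sup\chi$. For $b<1/2$, we have $|a|\ge1/2$, and it follows from the bound on $\int\chi$. The remainder is therefore at most $C\theta^2/k$. ∎

## Appendix C: Proof of Proposition 2

If $\sigma=0$, then $\bar G_{\hat w}\le G_w$ and there is nothing to prove. Assume $\sigma>0$. Write $\bar G=\bar G_{\hat w}$ and $\Gamma=G_w^V-\bar G$. The second derivative $\bar G''$ is a nonnegative measure on $(0,1)$.

**Lemma 4.** We have $\Gamma\ge0$. For $\gamma\in(0,1/2)$, the following hold with constants depending on $\gamma$. For $r\in[\gamma,1-\gamma]$,
$$\Gamma(r)\ge c\sigma\int_{[\gamma,1-\gamma]}e^{-C(q-r)^2/\sigma^2}\,d\bar G''(q).\tag{4}$$
For every interval $J\subseteq[\gamma,1-\gamma]$ of length at least $\gamma$,
$$\int_J\Gamma\ge c\sigma^2\int_{[\gamma,1-\gamma]}e^{-C\,\mathrm{dist}(q,J)^2/\sigma^2}\,d\bar G''(q).\tag{5}$$

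*Proof.* Let $Z,\xi$ be independent standard Gaussians, and let $a=\sqrt{1-\sigma^2}$. Put $U=\mathbb P[aZ+\sigma\xi\le t_r\mid\xi]$. Then $\mathbb EU=r$ and $G_w^V(r)=\mathbb EG_{\hat w}(U)\ge\mathbb E\bar G(U)$. Taylor's formula at $r$ yields
$$\Gamma(r)\ge\int_{q>r}\mathbb E(U-q)_+\,d\bar G''(q)+\int_{q\le r}\mathbb E(q-U)_+\,d\bar G''(q)\ge0.$$

Let $q>r$, with both in $[\gamma,1-\gamma]$. On the event $t_r-\sigma\xi\ge a(t_q+\sigma)$, we have $U\ge\Phi(t_q+\sigma)\ge q+c\sigma$. Since $a(t_q+\sigma)-t_r\le C(q-r+\sigma)$, this event has probability at least $ce^{-C(q-r)^2/\sigma^2}$. The case $q\le r$ is symmetric, which proves (4).

For each $q$, the interval $J$ contains a subinterval of length $\gamma\sigma$ lying within $\mathrm{dist}(q,J)+\sigma$ of $q$. Integrating (4) gives (5). ∎

**Lemma 5.** Suppose $\bar G$ lies at least $2\gamma$ below its chord over $[r_1,r_2]$ at some point. Then $J=[r_1+\gamma,r_2-\gamma]$ has length at least $2\gamma$, and $\bar G''(J)\ge2\gamma$.

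*Proof.* The chord minus $\bar G$ is concave and 1-Lipschitz, and it vanishes at $r_1$ and $r_2$. It reaches $2\gamma$, so $r_2-r_1\ge4\gamma$. It is at most $\gamma$ at both ends of $J$. Hence, within $J$, its slope falls from at least $\gamma$ to at most $-\gamma$. ∎

We turn to the proposition. By Lemma 1,
$$\kappa\big(S(\bar G)-S(w)\big)\ge\int_I\Gamma+\int_{[0,1]\setminus I}(h-\bar G)_+-\mathcal E.\tag{6}$$
This proves the first claim.

Now assume $S(\bar G)<S(w)$, and write $I=(r_1,r_2)$. Both integrals in (6) are less than $\mathcal E$. The function $h-\bar G$ is 1-Lipschitz and nonpositive at $0$ and $1$. So a value $\delta>0$ at $r_i$ would contribute at least $\delta^2/2$ to the second integral. We obtain
$$\int_I\Gamma<\mathcal E,\qquad\bar G(r_i)\ge h(r_i)-\sqrt{2\mathcal E},\qquad\int_I(h-\bar G)\ge\kappa S(w)-\mathcal E.\tag{7}$$
Let $\ell$ and $\ell_h$ be the chords of $\bar G$ and $h$ over $I$.

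**Part (a).** Since $\sigma\le1$, we may assume that $\mathcal E$ is below a small constant. By (7) and Lemma 1(c),
$$\int_I(\ell-\bar G)\ge\int_I(h-\bar G)-\int_I(h-\ell_h)-\sqrt{2\mathcal E}\ge\kappa\big(s-\tfrac12\big)-\mathcal E-\sqrt{2\mathcal E}\ge c.$$
Lemma 5 applies with a constant $\gamma$. Then (5) and (7) give $\mathcal E\ge c\sigma^2$.

**Part (b).** Here $|I|\ge\kappa/2$, and $K$ is bounded away from $0$ and $1$. Fix a constant $\gamma\le|I|$ with $K\subseteq[2\gamma,1-2\gamma]$. Put $m=\bar G''(I)$ and $\delta=m+\sqrt{\mathcal E}$. By (5) and (7), $\mathcal E\ge c\sigma^2m$. The claim follows if $\delta$ exceeds a small constant, so assume it does not.

Let $e_i=\bar G(r_i)-h(r_i)$, so $e_i\ge-2\delta$. On $I$ we have $\ell-\bar G\le m$. By (7) and Lemma 1(c),
$$\frac\kappa2-\mathcal E\le\int_I(h-\bar G)\le\frac\kappa2-\frac\kappa4(|K|-|I|)-|I|\,\frac{e_1+e_2}2+m.$$
Hence $|K|-|I|$, $|e_1|$ and $|e_2|$ are all at most $C\delta$. It follows that $\bar G(r_1)\le C\delta$ and $\bar G(r_2)\ge p\alpha-C\delta$.

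The right slope of $\bar G$ at $r_1$ is at least the slope of $\ell$ minus $m$, hence at least $p\alpha/2$. Since $\bar G\ge0$, its average slope on $[r_1-C'\delta,r_1]$ is at most $p\alpha/4$ for a large constant $C'$. So $\bar G''$ gives that interval mass at least $p\alpha/4$. Now (5) and (7) yield
$$\mathcal E\ge c\sigma^2\big(m+e^{-C\delta^2/\sigma^2}\big).$$

If $\mathcal E\ge\sigma^2$, we are done. Otherwise $\delta\le m+\sigma$, and so $\mathcal E\ge c\sigma^2(m+e^{-Cm^2/\sigma^2})$. Let $c'$ be a small constant. If $m\ge c'\sigma\sqrt{\log(e/\sigma)}$, the first term gives the claim. If not, the exponential is at least $\sqrt{\sigma/e}\ge c\sigma\sqrt{\log(e/\sigma)}$, which also gives it.

**Part (c).** We first show that $\int_I(pr-G_w)\ge\mu|I|$ for a constant $\mu>0$. If $S(w)\ge s>s_0$, the integral equals $\kappa S(w)-\int_I(h-pr)$, which is at least $\kappa(s-s_0)$. If $\alpha+\beta<1$, then on $I$,
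$$G_w<h\le(1-p)\,p\alpha+p(r-r_-)=pr-p(1-p)(1-\alpha-\beta).$$

We may assume $\mathcal E\le\mu|I|/2$. Since $\bar G\le G_w^V$, we get $\int_I(pr-\bar G)\ge\mu|I|/2$. Put $\gamma=\mu/4$. Lemma 5 on $[0,1]$ gives $\bar G''([\gamma,1-\gamma])\ge2\gamma$. By (4), $\Gamma\ge ce^{-C/\sigma^2}$ on $[\gamma,1-\gamma]$.

Finally, $pr-\bar G(r)\le\min\{r,1-r\}$, so $|I\cap[\gamma,1-\gamma]|\ge\gamma|I|$. The first inequality in (7) completes the proof. ∎

## Appendix D: Proof of Theorem 1

Let $w$ be optimal. We may assume $S(w)\ge\epsilon$, since otherwise every output succeeds. Consider the tree whose grid interval is closest to $I=I_{G_w}$. Call a node $u$ of depth $j$ *good* if $\|w-u\|\le\theta_j$. The root is good.

At a good node, Prop. 1 and the choice of mesh give
$$\mathcal E\le C_0\theta_j^2/k.\tag{8}$$
Take $c_0=p_0(1-p_0)\alpha\beta/(2C_0)$. By Prop. 2, a good node of depth $L$ has $S(\bar G_{\hat w})\ge\mathsf{OPT}-\epsilon/2$.

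We claim that a good node of depth $j<L$ has $S(\bar G_{\hat w})\ge\mathsf{OPT}$ or $\sigma\le\theta_j/6$. Suppose neither holds, and recall that $\theta_j^2>c_0\epsilon k$. Let $C_1$ be a large constant.

(a) Take $k=\lceil C_1\rceil$. Prop. 2(a) gives $\mathcal E\ge c\theta_j^2$, contradicting (8).

(b) Take $k=\lceil C_1(\epsilon\log(1/\epsilon))^{-1/3}\rceil$. Prop. 2(b) and (8) give $\theta_j\sqrt{\log(6e/\theta_j)}\le C/k$. The left side increases with $\theta_j$, and $\epsilon k\le\sqrt\epsilon$ for small $\epsilon$. Hence $\epsilon k^3\log(1/\epsilon)\le C$, which is false for large $C_1$.

(c) Take $k=\lceil C_1/(\epsilon\log(1/\epsilon))\rceil$. By Lemma 1(b), $\kappa\epsilon\le\int_I(h-G_w)\le|I|^2/4$. Prop. 2(c) then gives $\mathcal E\ge c\epsilon^{1/2+C/C_1}\ge c\epsilon^{2/3}$. But (8) gives $\mathcal E\le C\epsilon\log(1/\epsilon)$, a contradiction for small $\epsilon$.

(d) Take $k=\lceil4/(c_0\epsilon)\rceil$. Then $L=0$ and the claim is vacuous.

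If $\sigma\le\theta_j/6$, then $\|w-\hat w\|\le\theta_j/4$ and $\|\hat w-u\|\le2\theta_j$. So some child is good. Following good nodes, we reach one with $S(\bar G_{\hat w})\ge\mathsf{OPT}-\epsilon/2$. By Lemma 1(d), its net contains $u'$ with $S(\bar G_{u'})\ge\mathsf{OPT}-3\epsilon/4$. Lemma 2 gives the guarantee.

There are $\mathrm{poly}(1/\epsilon)$ trees, each of depth $O(\log(1/\epsilon))$. Each node has $2^{O(k^5)}$ children and contributes $(1/\epsilon)^{O(k^5)}$ candidates. The total cost is $d^{O(k)}(1/\epsilon)^{O(k^5)}$. ∎

## Appendix E: Proof of Theorem 2

### E.1 The Reference Distribution

Fix any $p\in(p_0,1-p_0)$. For $\gamma\in[0,1]$, put $r_a=(1-\gamma)r_-$ and $r_b=r_++\gamma(1-r_+)$. Let $P_\gamma$ be the profile that equals $0$ on $[0,r_a]$, equals $r-(1-p)$ on $[r_b,1]$, and is affine in between. Its middle slope lies in $[p\alpha,\,1-(1-p)\beta]$. For small $\mu\ge0$, define
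$$G^0(r)=P_\gamma(r)-\mu\,(r-r_a)_+(r_b-r)_+,\qquad\eta_0(x)=(G^0)'(\Phi(x_1)).$$

The profile $G^0$ is convex. So under $\eta_0$, every score satisfies $S(f)\le S(G^0)$, with equality for $f=x_1$. On the slab $\Sigma=\{x:\Phi(x_1)\in[r_a,r_b]\}$, we have $\eta_0\in[2\lambda,1-2\lambda]$ for a constant $\lambda>0$.

On $K$, the profile $P_0$ is the chord of $h$, and $\|P_\gamma-P_0\|_\infty\le C\gamma$. Therefore
$$S(G^0)\ge\kappa^{-1}\int_K(h-G^0)\ge\tfrac12-C\gamma+c\mu.$$

Choose parameters for the three cases as follows. The constant $C_2$ is large, and $c_1$ is a small constant chosen last.

| Case | $\gamma$ | $\mu$ | $\theta$ |
|---|---|---|---|
| (a) | $(\epsilon\log(1/\epsilon))^{1/3}$ | $C_2\gamma$ | $c_1\gamma/\sqrt{\log(1/\epsilon)}$ |
| (b) | a small constant | $0$ | $c_1\gamma/\sqrt{\log(1/\epsilon)}$ |
| (c) | $1$ | $0$ | $1$ |

Put $T=c_1/\sqrt\epsilon$ and $\tau=\theta T$. In every case $\tau^2=\Theta(k(\epsilon))$. In (a) and (b), $S(G^0)\ge\max\{s,1/4\}$. In (c), $G^0(r)=pr$ and $S(G^0)=s_0\ge s$.

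There is a point $r_*\in K$, bounded away from $0$ and $1$, with $h(r_*)=G^0(r_*)$. In (a) and (b), the interval $I_{G^0}$ has length at least $\kappa/4$. Take its left endpoint if $\beta<1$, and its right endpoint otherwise. In (c), take $r_*=\alpha$ if $\alpha<1$, and $r_*=1-\beta$ otherwise. Write $t_*=t_{r_*}$.

### E.2 An Oscillation Increases TPAUC

For a unit vector $v\perp e_1$, let $w=\sqrt{1-\theta^2}\,e_1+\theta v$ and $\Omega_v(x)=\sin(T(w\cdot x-t_*))$.

**Lemma 6.** Let $\lambda'\in[\lambda/2,\lambda]$. Suppose regression functions $\eta^\pm$ satisfy
$$\|\eta^\pm-(\eta_0\pm\lambda'\mathbb 1_\Sigma\Omega_v)\|_\infty\le2e^{-\tau^2/7}.$$
Then, under at least one of them, $S(w)\ge S(G^0)+3\epsilon$.

*Proof.* Integrating over $v\cdot x$ gives $|\mathbb E[\Omega_v\mid x_1]|\le e^{-\tau^2/2}$. In particular, both class priors are $p+O(e^{-\tau^2/7})$.

Let $X=w\cdot x-x_1$, a centered Gaussian of variance at most $2\theta^2$. For $r\in K$, let $\Xi_r$ be the event that exactly one of $w\cdot x$ and $x_1$ is at most $t_r$. On $\Xi_r$ we have $|x_1-t_r|\le|X|$. Outside $\Sigma$ we have $|x_1-t_r|\ge c\gamma$. Hence $\mathbb P[\Xi_r\setminus\Sigma]\le\pi_0$, where $\pi_0=2e^{-c\gamma^2/\theta^2}$ in (a) and (b), and $\pi_0=0$ in (c).

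The two halfspaces have equal mass, so
$$\mathbb E[\eta_0\mathbb 1\{w\cdot x\le t_r\}]-G^0(r)=\mathbb E\big[(\eta_0-(G^0)'(r))\,(\mathbb 1\{w\cdot x\le t_r\}-\mathbb 1\{x_1\le t_r\})\big].$$
Its absolute value is at most $\pi_0+C\mu\,\mathbb E[|X|\mathbb 1_{\Xi_r}]$. Since $\int\mathbb 1_{\Xi_r}dr\le|X|$, this bound integrates over $K$ to at most $\pi_0+C\mu\theta^2$.

Next, replacing $w\cdot x$ by $x_1$ in the indicator shows that
$$\big|\mathbb E[\mathbb 1_{\Sigma^c}\,\Omega_v\,\mathbb 1\{w\cdot x\le t_r\}]\big|\le\pi_0+e^{-\tau^2/2}.$$
Define
$$\Delta(r)=\lambda'\int_{-\infty}^{t_r}\sin(T(t-t_*))\,\phi(t)\,dt,\qquad\mathrm{err}=\pi_0+\mu\theta^2+e^{-\tau^2/7}.$$
We have shown that the profile of $w$ under $\eta^\pm$ is within $C\,\mathrm{err}$ of $G^0\pm\Delta$ in $L^1(K,dr)$.

Let $D=h-G^0$. Pointwise,
$$\tfrac12\big[(D-\Delta)_++(D+\Delta)_+\big]=D_++\tfrac12\big(|\Delta|-|D|\big)_+.$$
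Two integrations by parts give $|\Delta(r_*)|=\lambda'\phi(t_*)/T+O(T^{-2})\ge c/T$, whereas $D(r_*)=0$. Both functions are 1-Lipschitz, so $\int_K(|\Delta|-|D|)_+\ge c/T^2$.

The average of the two values of $S(w)$ is therefore at least $S(G^0)+c/T^2-C\,\mathrm{err}$. For small $c_1$, we have $c/T^2\ge4\epsilon$ and $\pi_0\le2\epsilon^2$. Also $\mu\theta^2\le C_2c_1^2\epsilon$ and $e^{-\tau^2/7}=o(\epsilon)$. Thus $C\,\mathrm{err}\le\epsilon$. ∎

### E.3 Hiding the Oscillation

Let $k=\lfloor\tau^2/10\rfloor$, and let $P$ be a real polynomial of degree at most $k$ in $\xi\sim N(0,1)$. Hypercontractivity [22] gives $\|P\|_4\le3^{k/2}\|P\|_2$. With Hölder's inequality, this implies $\|P\|_2\le3^k\|P\|_1$.

The $j$-th Hermite coefficient of $e^{i\tau\xi}$ has squared modulus $e^{-\tau^2}\tau^{2j}/j!$. By the Chernoff bound for a Poisson variable, these sum over $j\le k$ to at most $e^{k-(1-1/e)\tau^2}$. Therefore
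$$|\mathbb E[P(\xi)e^{i\tau\xi}]|\le3^ke^{k/2-(1-1/e)\tau^2/2}\|P\|_1\le e^{-\tau^2/7}\|P\|_1.$$
Extend the real and imaginary parts of this functional to $L^1$ by Hahn–Banach. Subtracting the bounded functions that represent them gives a function $\Psi$ such that $\|\Psi-e^{i\tau\xi}\|_\infty\le2e^{-\tau^2/7}$ and $\Psi$ is orthogonal to all polynomials of degree at most $k$.

Define
$$g_v(x)=\mathbb 1_\Sigma(x)\,\mathrm{Im}\Big[e^{iT(\sqrt{1-\theta^2}\,x_1-t_*)}\,\Psi(v\cdot x)\Big],\qquad\eta_v=\eta_0\pm\lambda g_v,$$
with the sign supplied by Lemma 6. Since $|g_v|\le2$ and $\mathbb Eg_v=0$, this is a regression function with prior $p$. It has $\mathsf{OPT}\ge S(G^0)+3\epsilon\ge s$.

### E.4 Counting Queries

We use a standard argument; see [23]. Random choice gives a family of $e^{c\sqrt d}$ unit vectors in $e_1^\perp$ with pairwise inner products at most $d^{-1/4}$ in absolute value. Condition on $x_1$ and expand in Hermite polynomials. For distinct members of the family,
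$$|\mathbb E[g_vg_{v'}]|\le4|v\cdot v'|^{k+1}\le4d^{-k/4}.$$

Put $\zeta=6d^{-k/8}$. Suppose $|F|\le2$ and $|\mathbb E[Fg_v]|>\zeta$ for $m$ members. Sum these $g_v$ with suitable signs and apply Cauchy–Schwarz. This gives $m^2\zeta^2\le16m+16m^2d^{-k/4}$, so $m\le d^{k/4}$.

Consider a learner with at most $Q=2^{d^{1/3}}$ queries, all of tolerance at least $\zeta$. Let the oracle return the expectation under $\eta_0$ whenever that answer is valid, and the true expectation otherwise. Fix the learner's randomness, and let $f$ be its output on the $\eta_0$ answers.

Apply the bound on $m$ to $F=q(\cdot,1)-q(\cdot,0)$ for each query $q$ of this run. Apply it also to $F=\mathbb P[\mathrm{rank}_f(x)\le j/N\mid x]$ for $1\le j\le N=\lceil1/\zeta\rceil$. For all but $(Q+N)d^{k/4}$ members $v$, the learner outputs the same $f$ under $\eta_v$, and the profile of $f$ changes by at most $2\zeta$. For those members and large $d$,
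$$S(f)\le S(G^0)+C\zeta<\mathsf{OPT}-\epsilon.$$

The exceptional fraction tends to zero as $d\to\infty$. Averaging over the learner's randomness gives a $v$ on which it succeeds with probability below $2/3$. Since $\zeta\le d^{-ck(\epsilon)}$ for large $d$, the theorem follows. ∎

## Appendix F: Proof of Theorem 3

Use case (a) of Appendix E with $d=n+1$. Choose $\epsilon$ so that $\tau^2=8\pi n$. Then $1/\epsilon=\mathrm{poly}(n)$.

Given a sample $(x',z)$, draw $x_1\sim N(0,1)$ and set $x=(x_1,x')$. For a fixed sign, draw $y=1$ with probability
$$\eta_0(x)\pm\lambda\,\mathbb 1_\Sigma(x)\sin\big(z+T\sqrt{1-\theta^2}\,x_1-Tt_*\big).$$

If $z$ is uniform, the regression function is $\eta_0$. Every score then has value at most $S(G^0)$.

In the other case, it is $\eta_0\pm\lambda e^{-1/2}\mathbb 1_\Sigma\Omega_v$. Its prior lies in $[p_0,1-p_0]$ for large $n$. By Lemma 6, one sign gives $\mathsf{OPT}\ge S(G^0)+3\epsilon\ge1/2\ge s$. For that sign, the learner returns a score of value at least $S(G^0)+2\epsilon$ with probability at least $2/3$.

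Run the learner $n$ times for each sign, enforcing its time bound. Estimate each output's value within $\epsilon/2$ on fresh samples. Polynomially many suffice, by the Dvoretzky–Kiefer–Wolfowitz inequality and Lemma 1(a). Declare that a hidden vector is present if some estimate exceeds $S(G^0)+\epsilon$. This is correct with high probability in both cases. ∎

## Appendix G: Proof of Theorem 4

In the coordinates of Appendix A,
$$S_\omega(G)=\int_0^1\int_{G(r)}^{\min\{p,r\}}W(r,g)\,dg\,dr,\qquad W(r,g)=\frac{\omega\big(g/p,\;1-\frac{r-g}{1-p}\big)}{p(1-p)}.$$
The function $W$ is Lipschitz and nonincreasing in $g$. In particular, $S_\omega$ is Lipschitz in $(p,G)$, so Lemma 2 applies to it.

Let $\Lambda_w(r)=W(r,G_w(r))$. This function is Lipschitz, and Lemma 1(d) gives $\|\Lambda_w-\Lambda_u\|_\infty\le C\|w-u\|$.

Run Algorithm 1 with a single tree and a large constant $k$. At a node $u$ of depth $j$, estimate $p$ and $G_u$ to accuracy $c\theta_j$. Use the resulting estimate of $\Lambda_u$ as $\Lambda_0$. Let $w$ be optimal. At a good node, Prop. 1(ii) gives
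$$\mathcal E:=\Big|\int\Lambda_w(G_w-G_w^V)\Big|\le C\theta_j^2/k.$$
It remains to prove the analogues of the first claim and part (a) of Prop. 2. The argument of Appendix D(a) then applies, with a suitable $c_0$.

With $\bar G$ and $\Gamma$ as in Appendix C,
$$S_\omega(\bar G)-S_\omega(w)\ge\int\Lambda_w\Gamma+\mathcal B-\mathcal E,\qquad\mathcal B=\int_0^1\int_{\bar G(r)}^{G_w(r)}\big(W(r,g)-\Lambda_w(r)\big)\,dg\,dr.$$
Each oriented inner integral is nonnegative, because $W$ is nonincreasing in $g$. Hence $S_\omega(\bar G)\ge S_\omega(w)-\mathcal E$.

Suppose $S_\omega(\bar G)<S_\omega(w)$. We must show $\mathcal E\ge c\sigma^2$, and may assume that $\mathcal E$ is below a small constant. We have $\int\Lambda_w\Gamma+\mathcal B<\mathcal E$ and $S_\omega(\bar G)\ge s_0(\omega)+c$. Since $\bar G(r)\le pr$ and $S_\omega$ is Lipschitz, $\max_r(pr-\bar G(r))\ge2\gamma$ for a constant $\gamma>0$. Lemma 5 and (5) give $\int_J\Gamma\ge c\sigma^2$, where $J=[\gamma,1-\gamma]$.

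For $r\in J$, the bound $\bar G(r)\le pr$ shows that both error rates of $\bar G$ are at most $1-\gamma$. Hence
$$W(r,\bar G(r))\ge W_0:=\omega(1-\gamma,1-\gamma)>0.$$
Suppose $\Lambda_w<W_0/4$ at some point of $J$. Then $\Lambda_w\le W_0/2$ on a subinterval of $J$ of length at least $c$. For $r$ in that subinterval, the Lipschitz integrand of $\mathcal B$ falls from at least $W_0/2$ at $g=\bar G(r)$ to $0$ at $g=G_w(r)$. This forces $\mathcal B\ge c$, contradicting $\mathcal B<\mathcal E$.

Therefore $\Lambda_w\ge W_0/4$ on $J$, and $\mathcal E>\int_J\Lambda_w\Gamma\ge c\sigma^2$. ∎
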